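# The Semidefinite Complexity of Certifying the Tensor Restricted Isometry Property of Random Measurement Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sub-Gaussian map with $m\gtrsim r(n_1+n_2)n_3$ measurements satisfies the tensor Restricted Isometry Property (t-RIP) at tubal rank $r$ with high probability. We determine how large a semidefinite program must be to certify this for the map that was actually drawn. Let $N=n_1n_2n_3$. For every sub-Gaussian ensemble, the logarithm of the smallest size is $r^2n_3N/m$, up to powers of $\log N$. This holds between the optimal sampling rate and full sampling, apart from logarithmic factors at both ends. The lower bound needs no complexity assumption. It applies to every semidefinite relaxation whose feasible set does not depend on the draw, including the sum-of-squares hierarchy. The same proof gives the exponent $s^2/m$ for $s$-sparse vectors. The main tool is a dimension-free lemma: a functional that is nonnegative on squares of low-degree matrix polynomials is, after slight smoothing, nonnegative on all positive semidefinite functions, up to a nearly exponentially small error.

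## 1 Introduction

Low-rank tensor recovery seeks a tensor $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$ from measurements $y=\mathfrak M(\mathcal X)+w\in\mathbb R^m$, where $m$ is much smaller than $N=n_1n_2n_3$. When $\mathcal X$ has low tubal rank [4], the usual estimator minimizes the tensor nuclear norm [3]. Its uniform error bounds [2] assume the t-RIP, that is, a small value of the least constant $\delta_r$ such that

$$(1-\delta_r)\|\mathcal X\|_F^2\le\|\mathfrak M(\mathcal X)\|_2^2\le(1+\delta_r)\|\mathcal X\|_F^2\qquad\text{whenever }\operatorname{rank}_t(\mathcal X)\le r .$$

Zhang, Wang, Hou, Wang and Huang [1] showed that a sub-Gaussian ensemble has $\delta_r\le\delta$ with high probability once $m\ge C\delta^{-2}r(n_1+n_2+1)n_3$. They were looking for a deterministic condition guaranteeing that a given operator can be used for recovery. They also observed that checking the t-RIP for a given draw looks very difficult, and they tested their theorem only indirectly. This leaves the question of what a certificate for the t-RIP costs.

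Most earlier work concerns sparse vectors. In 2012, Bandeira et al. [5] proved that certification is NP-hard in the worst case, and Weed [6] later treated approximate certification. In 2016, Wang, Berthet and Plan [7] proved average-case hardness under a planted-clique type assumption. In 2020, Ding et al. [8] identified the running time $N^{\tilde O(s^2/m)}$. Their lower bound concerns low-degree polynomials, and its extension to other methods is conjectural. Hsieh and Kothari [9] found a related tradeoff for random polynomial systems, also supported by low-degree evidence.

Unconditional bounds for semidefinite programs are harder to obtain. Pseudo-calibration [10] gives sum-of-squares lower bounds for several dense Gaussian problems [11, 12, 13]. Those proofs rely on detailed graph expansions and reach degrees that are a small power of the dimension. Hopkins et al. [11] conjectured that low-degree lower bounds imply sum-of-squares lower bounds in general. Lee, Raghavendra and Steurer [14] treated arbitrary semidefinite relaxations, but on specially built instances and with a polynomial or larger loss in the exponent. For linear programs, see [15, 16].

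Our main contribution is the following. Let $d_*$ be the smallest size of a semidefinite relaxation that certifies $\delta_r\le1/2$ with probability at least $1/2$. For every sub-Gaussian ensemble, if $Cr(n_1+n_2)n_3\log N\le m\le cN/\log^{11}N$, then

$$\frac{c}{\log^{11}N}\cdot\frac{r^2n_3N}{m}\ \le\ \log d_*\ \le\ C\log^2N\cdot\frac{r^2n_3N}{m}. \tag{1}$$

The lower bound is the main result. It rests on Lemma 5, which turns a low-degree lower bound into a lower bound for all semidefinite relaxations with only polylogarithmic losses. To our knowledge, no such transfer was known. The upper bound adapts spectral methods for tensor PCA [19, 20, 21].

Section 2 fixes notation and Section 3 collects probabilistic tools. Section 4 states the main results and proves the lower bound. Section 5 proves the upper bound, and Section 6 concludes.

## 2 Notations and preliminaries

We identify tensors with vectors in $\mathbb R^N$ and assume $N\ge3$ and $1\le r\le\min(n_1,n_2)$. The constants $c,C>0$ may change from line to line and depend at most on the sub-Gaussian parameter.

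| Format | Description |
|---|---|
| $M=A/\sqrt m$ | the $m\times N$ matrix of $\mathfrak M$ |
| $\mathbb W_r$ | unit-norm tensors of tubal rank at most $r$ |
| $\lvert\cdot\rvert$ | Euclidean or Hilbert–Schmidt norm |
| $\lVert\cdot\rVert$ | operator norm |
| $\preceq$ | positive semidefinite order |
| $W^\dagger$ | pseudoinverse |
| $f_0,\dots,f_{n_3-1}$ | orthonormal Fourier basis of $\mathbb C^{n_3}$ |

**Definition 1 (Tubal rank).** Write $x=\sum_\omega X_\omega\otimes f_\omega$ with $X_\omega\in\mathbb C^{n_1\times n_2}$. The tubal rank of $x$ is $\max_\omega\operatorname{rank}X_\omega$.

By the singular value decompositions of the $X_\omega$, every $x\in\mathbb W_r$ has the form

$$x=\sum_{i=1}^{rn_3}\sigma_i\,u_i\otimes v_i\otimes f_{\omega_i},\qquad \sigma_i\ge0,\quad\sum_i\sigma_i^2=1, \tag{2}$$

where the $u_i$ are unit vectors and the vectors $v_i\otimes f_{\omega_i}$ are orthonormal.

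**Definition 2 (Semidefinite relaxation).** Let $\mathbb W$ be a set of unit vectors in $\mathbb R^N$. A relaxation of $\mathbb W$ of size $d$ is a set of symmetric $N\times N$ matrices

$$\mathbb K=\{\pi(Y):Y\in\mathbb A,\ Y\succeq0\}\ \supseteq\ \{xx^T:x\in\mathbb W\},$$

where $\mathbb A$ is an affine space of symmetric $d\times d$ matrices and $\pi$ is affine. Put

$$\lambda^+_{\mathbb K}=\sup_{Z\in\mathbb K}\langle M^TM,Z\rangle,\qquad \lambda^-_{\mathbb K}=\inf_{Z\in\mathbb K}\langle M^TM,Z\rangle,\qquad \delta_{\mathbb K}=\max(\lambda_{\mathbb K}^+-1,\ 1-\lambda_{\mathbb K}^-).$$

For $\mathbb W=\mathbb W_r$ we have $\delta_r\le\delta_{\mathbb K}$, and $\delta_{\mathbb K}$ is the bound that $\mathbb K$ certifies. The set $\mathbb K$ may depend arbitrarily on the dimensions and on the law of $M$, but not on the draw.

**Remark 1.** Linear programming relaxations are included. So is the degree-$k$ sum-of-squares relaxation of $\mathbb W_r$, written in the entries or in the factors of the tensor, which has size $N^{O(k)}$.

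Spectral certificates are included too. Let $\mathcal S$ be a linear map from real $N\times N$ matrices to complex $p\times p'$ matrices, with $|x^T\Delta x|\le\|\mathcal S(\Delta)\|$ for all $\Delta$ and all $x\in\mathbb W$. Then

$$\mathbb K_{\mathcal S}=\{Z\succeq0:\ \operatorname{Tr}Z=1,\ \langle\Delta,Z\rangle\le\|\mathcal S(\Delta)\|\text{ for all }\Delta\}$$

is a relaxation of size $O(p+p'+N)$. Indeed, the last condition says that $Z$ lies in the image of the nuclear norm ball under the adjoint of $\mathcal S$.

We use the standard factorization argument [18] in the following form.

**Lemma 1.** For every relaxation there are Borel maps $x\mapsto Y(x)\succeq0$ and $H\mapsto Q(H)\succeq0$ into $d\times d$ matrices such that

$$\sup_{Z\in\mathbb K}\langle H,Z\rangle-x^THx=\operatorname{Tr}\big(Q(H)Y(x)\big)\qquad(x\in\mathbb W)$$

whenever the supremum is finite.

*Proof.* A feasible $Y_0$ of maximal rank has a range that contains the range of every feasible $Y$. Restricted to this range, the program is strictly feasible. By strong duality with dual attainment, some $Q\succeq0$ satisfies $\sup_{\mathbb K}\langle H,\cdot\rangle-\langle H,\pi(Y)\rangle=\operatorname{Tr}(QY)$ for all feasible $Y$. Let $Q(H)$ be such a matrix of least norm, and let $Y(x)$ be the feasible preimage of $xx^T$ of least norm. Both maps are semialgebraic, hence Borel. ∎

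## 3 Probabilistic tools

**Definition 3 (Sub-Gaussian ensemble).** The entries of $A$ are independent, have mean $0$ and variance $1$, and satisfy $\mathbb Ee^{\theta A_{ij}}\le e^{\alpha^2\theta^2/2}$ for all real $\theta$. The Gaussian ensemble has standard normal entries.

**Definition 4 (Spread sets).** A set $\mathbb W$ of unit vectors in $\mathbb R^N$ is *$S$-spread* if it carries a probability measure $\mu$ such that independent $x,x'\sim\mu$ satisfy

$$\mathbb E\langle x,x'\rangle^{2j}\le\big(72\,(j/N+j^2/S)\big)^j\qquad\text{for all integers }j\ge1 .$$

Let $a$ and $g$ be independent standard Gaussian vectors of the same finite dimension, and let $h_\nu$ be the orthonormal Hermite polynomials. For $f=\sum_\nu\hat f_\nu h_\nu$ with values in a separable Hilbert space, put

$$\|f\|_s=(\mathbb E|f(a)|^s)^{1/s},\qquad \|f\|_{[y]}^2=\sum_\nu y^{|\nu|}|\hat f_\nu|^2,\qquad T_\vartheta f(a)=\mathbb E_g f\big(\sqrt\vartheta\,a+\sqrt{1-\vartheta}\,g\big),$$

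where $|\nu|$ is the total degree. The operator $T_\vartheta$ multiplies degree $n$ by $\vartheta^{n/2}$, contracts every $L^s$, and preserves the order $\preceq$.

A *factor* is a function $F$ whose values are linear maps from $\mathbb R^d$ to a separable real Hilbert space. Thus $F^TF$ is a positive semidefinite $d\times d$ matrix function.

**Lemma 2 (Hypercontractivity [22]).** For $s\ge2$, we have $\|f\|_s\le\|f\|_{[s-1]}$.

The Hilbert-valued case follows from the scalar case by Minkowski's inequality.

**Lemma 3.** Fix $0<\tau<1$ and let $T=T_{1-\tau}$. For a bounded Borel or polynomial factor $F$, define

$$F_\gamma(a)=\mathbb E_g\big[F(\sqrt{1-\tau}\,a+\sqrt\tau\,g)\,h_\gamma(g)\big].$$

Then, for two such factors with the same target space and for $b,y>0$,

$$T(F^TV)=\sum_\gamma F_\gamma^TV_\gamma,\qquad\sum_\gamma b^{|\gamma|}\|F_\gamma\|_{[y]}^2=\|F\|^2_{[(1-\tau)y+\tau b]} . \tag{3}$$

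If $F$ is a polynomial of degree at most $D$, so is every $F_\gamma$.

*Proof.* The first identity is Parseval's identity in $g$. The other claims follow from the binomial theorem and the addition formula

$$h_\nu(\sqrt{1-\tau}\,a+\sqrt\tau\,g)=\sum_{\gamma\le\nu}\Big[\tbinom\nu\gamma\tau^{|\gamma|}(1-\tau)^{|\nu-\gamma|}\Big]^{1/2}h_{\nu-\gamma}(a)h_\gamma(g).\qquad∎$$

**Lemma 4 (Spiked model, see [17]).** Let $\beta\ge-1$ and $|x|=1$. Let $\mathbb P_x$ be the law of an $m\times N$ matrix with independent rows $\mathcal N(0,I+\beta xx^T)$, and put $L_x=\sum_{|\nu|\le2D}(\mathbb E_{\mathbb P_x}h_\nu)h_\nu$. Then $\mathbb E[L_xf]=\mathbb E_{\mathbb P_x}f$ for all polynomials $f$ of degree at most $2D$. The odd-degree parts of $L_x$ vanish. For $j\le D$, the degree-$2j$ parts of $L_x$ and $L_{x'}$ have inner product

$$\binom{m/2+j-1}{j}\,\beta^{2j}\langle x,x'\rangle^{2j}. \tag{4}$$

*Proof.* The first claim holds by definition. For one row $a$, we have $\mathbb E_{\mathbb P_x}e^{\langle t,a\rangle-|t|^2/2}=e^{\beta\langle t,x\rangle^2/2}$. Comparing coefficients gives the inner product $\binom{2j}j4^{-j}(\beta\langle x,x'\rangle)^{2j}$. Its generating series in $j$ is $(1-z\beta^2\langle x,x'\rangle^2)^{-1/2}$. For $m$ rows, the series is raised to the power $m$. ∎

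We also use the following standard facts.

* **(F1)** [23] For a standard Gaussian vector, $\operatorname{Var}f\le\mathbb E|\nabla f|^2$. If $f$ is $\kappa$-Lipschitz, each tail of $f-\mathbb Ef$ at distance $t$ has probability at most $e^{-t^2/(2\kappa^2)}$.
* **(F2)** [24, Ch. 4] Let $f$ be a seminorm, $A$ a sub-Gaussian ensemble and $G$ the Gaussian ensemble of the same size. Then $c\,\mathbb Ef(G)/\sqrt{\log(mN)}\le\mathbb Ef(A)\le C\,\mathbb Ef(G)$.
* **(F3)** [26] A centered Gaussian $p\times p'$ matrix $Z$ satisfies $\mathbb E\|Z\|\le\big(2\log(p+p')\max(\|\mathbb EZ^*Z\|,\|\mathbb EZZ^*\|)\big)^{1/2}$.

## 4 Main results

We begin with the positivity lemma on which the lower bound depends.

**Lemma 5 (Positivity after smoothing).** Let $0<\xi<1$ and $B\ge\max(100,d)$. Put

$$J=\lceil\log_2(120\log B)\rceil,\quad \tau=\frac\xi{2J},\quad \vartheta=(1-\tau)^{2J},\quad q=\frac{49J^2}\xi,\quad D=\Big\lceil\frac{1250J^3\log B}\xi\Big\rceil ,$$

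so that $\vartheta\ge1-\xi$. Let $P$ be a polynomial with symmetric $d\times d$ values, and let $\mathcal L(G)=\mathbb E\operatorname{Tr}(PG)$. Suppose that

$$\|P\|_q\le B,\qquad\mathcal L(F^TF)\ge0\ \text{ for every polynomial factor $F$ of degree at most }D .$$

Then $\mathcal L(T_\vartheta Q)\ge-5$ for every Borel function $Q\succeq0$ with $\operatorname{Tr}Q\le B$.

**Remark 2.** The trivial bound is $-B^2$. The lemma therefore gains a factor of order $B^2$, at a degree that is almost linear in $\log B$. The approximation by squares in [14] has degree polynomial in the inverse accuracy.

The proof first bounds the smoothed $Q$ from both sides, within a constant factor, by sums of squares that are essentially of low degree. This uses an analogue of the scaled Newton iteration for the matrix absolute value. Repeated Cauchy–Schwarz then controls the remainder. Each part takes only $J\approx\log\log B$ smoothing steps.

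*Proof.* Let $T=T_{1-\tau}$. For $0\le j\le2J$, put

$$\mathcal L_j(G)=\mathcal L(T^{2J-j}G),\qquad w_j=1+\frac\tau{j+1},\qquad\Gamma_j=B^{11j+2}.$$

Thus $\mathcal L_j(G)=\mathcal L_{j+1}(TG)$, and we must show that $\mathcal L_0(Q)\ge-5$. With $q'=q/(q-1)$, Hölder's inequality gives

$$|\mathcal L_j(G)|\le B\|G\|_{q'}\le B\|G\|_2 . \tag{5}$$

By Lemma 3, every $\mathcal L_j$ is nonnegative on $F^TF$ when $F$ is a polynomial of degree at most $D$. Note also that $2J\le B$.

**Step 1. Factors with decaying Hermite coefficients.** Let $w=w_{2J}$. We claim that, for every $j$,

$$\|F\|_{[w]}^2\le B^{25J}\quad\Longrightarrow\quad\mathcal L_j(F^TF)\ge-1 . \tag{6}$$

We have $\log w\ge\xi/(12J^2)$, so $s=2q'$ satisfies $s-1=1+2/(q-1)\le\sqrt w$. Split $F=F'+F''$ into its parts of degree at most $D$ and greater than $D$. By Lemma 2,

$$\|F'\|_s^2\le B^{25J},\qquad\|F''\|_s^2\le w^{-D/2}B^{25J}.$$

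Since $\mathcal L_j(F'^TF')\ge0$, inequality (5) gives $\mathcal L_j(F^TF)\ge-3B^{25J+1}w^{-D/4}$. This is at least $-1$ by the choice of $D$.

**Step 2. One smoothing step.** Let $F$ be a Borel factor, $E\succeq0$ a Borel matrix function, and $W=F^TF+E$. Call $(F,E)$ *$j$-admissible* if

$$\sup\operatorname{Tr}W\le B^4,\qquad\|F\|_{[w_j]}^2\le\Gamma_j,\qquad\mathbb E\operatorname{Tr}E\le jB^{-7}.$$

In that case $\|E\|_2^2\le B^4\cdot B^{-6}$, so (5) gives $|\mathcal L_j(E)|\le1$.

Suppose that $j<2J$, that $(F,E)$ is $j$-admissible, and that $0\preceq G\preceq W$. We construct a $(j+1)$-admissible pair $(\tilde F,\tilde E)$ and a factor $\tilde V$ with the following properties:

$$\tilde F^T\tilde F+\tilde E=TW,\qquad\tilde V^T\tilde V\preceq TG, \tag{7}$$

$$\|\tilde F\|_{[w_{j+1}]}^2\le\Gamma_j,\qquad\|\tilde V\|_{[w_{j+1}]}^2\le B^7\Gamma_j\sup\operatorname{Tr}G, \tag{8}$$

$$TG\preceq t\,\tilde F^T\tilde F+t^{-1}\tilde V^T\tilde V+\tilde E\qquad\text{for all }t>0, \tag{9}$$

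$$\big|\mathcal L_j(G)-\mathcal L_{j+1}(\tilde F^T\tilde V)\big|\le1 . \tag{10}$$

Define the stacked factors

$$\Phi=\begin{pmatrix}F\\E^{1/2}\end{pmatrix},\qquad\Psi=\Phi W^\dagger G=\begin{pmatrix}V\\V'\end{pmatrix}.$$

Since $0\preceq G\preceq W$, we have $\Phi^T\Phi=W$, $\Phi^T\Psi=G$ and $\Psi^T\Psi=GW^\dagger G\preceq G$. In particular, both factors are bounded.

Put $b=1+1/(j+1)$ and $\Theta=B^7\Gamma_j$. Let $\tilde F$ and $\tilde V$ be the stacks of the $F_\gamma$ and the $V_\gamma$ over all $\gamma$ with $b^{|\gamma|}\le\Theta$. Let $\bar\Phi$ and $\bar\Psi$ be the stacks of all remaining components of $(\Phi_\gamma)_\gamma$ and $(\Psi_\gamma)_\gamma$. Set $\tilde E=\bar\Phi^T\bar\Phi$. The first identity in (3) gives

$$TW=\tilde F^T\tilde F+\tilde E,\qquad TG=\tilde F^T\tilde V+\bar\Phi^T\bar\Psi,\qquad\tilde V^T\tilde V+\bar\Psi^T\bar\Psi\preceq TG .$$

This proves (7). Next we apply the second identity in (3) three times.

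* Since $(1-\tau)w_{j+1}+\tau\le w_j$, the first bound in (8) holds.
* Since $(1-\tau)w_{j+1}+\tau/b=1-\tau^2/(j+2)\le1$,
$$\|\tilde V\|^2_{[w_{j+1}]}\le\Theta\sum_\gamma b^{-|\gamma|}\|V_\gamma\|^2_{[w_{j+1}]}\le\Theta\|V\|_2^2 ,$$
which gives the second bound in (8).
* Since $1-\tau+\tau b=w_j$,
$$\mathbb E\operatorname{Tr}\tilde E\le\mathbb E\operatorname{Tr}E+\Theta^{-1}\|F\|^2_{[w_j]}\le(j+1)B^{-7}.$$

Hence $(\tilde F,\tilde E)$ is $(j+1)$-admissible. For $v\in\mathbb R^d$, the formula for $TG$ gives

$$2v^T(TG)v\le t|\tilde Fv|^2+t^{-1}|\tilde Vv|^2+|\bar\Phi v|^2+|\bar\Psi v|^2 .$$

The last term is at most $v^T(TG)v$, which proves (9). Finally, $|\bar\Phi^T\bar\Psi|^2\le B^4\operatorname{Tr}\tilde E$, so (10) follows from (5).

**Step 3. Domination by a sum of squares.** Start with $F_0=\sqrt B\,I$ and $E_0=0$. This pair is $0$-admissible, and $Q\preceq W_0=BI$.

For $0\le j<J$, apply Step 2 to $(F_j,E_j)$ and $G=T^jQ$. With $t_j=\frac13B^{-3/2^{j+1}}$, put

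$$F_{j+1}=\begin{pmatrix}t_j^{1/2}\tilde F\\t_j^{-1/2}\tilde V\end{pmatrix},\qquad E_{j+1}=\tilde E,\qquad U_{j+1}=\tilde V^T\tilde V .$$

By (7) and (9),

$$U_{j+1}\preceq T^{j+1}Q\preceq W_{j+1}=t_jTW_j+t_j^{-1}U_{j+1}+(1-t_j)E_{j+1}. \tag{11}$$

Since $t_j^{-1}\le B^2$, induction gives $\operatorname{Tr}W_{j+1}\le B^2+(j+1)B^3\le B^4$. By (8), $\|F_{j+1}\|^2_{[w_{j+1}]}\le(1+B^{10})\Gamma_j\le\Gamma_{j+1}$. The new pair is therefore admissible, and the construction continues.

Define

$$\rho=1+\max\{0,\mathcal L_1(U_1),\dots,\mathcal L_J(U_J)\}.$$

We claim that $\mathcal L_j(W_j)\le9\rho B^{3/2^j}$. For $j=0$ this follows from (5). If it holds for $j$, then (11) gives

$$\mathcal L_{j+1}(W_{j+1})\le3\rho B^{3/2^{j+1}}+3\rho B^{3/2^{j+1}}+1\le9\rho B^{3/2^{j+1}} .$$

Put $z=\mathcal L_J(W_J)+4$. The claim and the choice of $J$ give $z\le18\rho+4$. By (6) and admissibility, $\mathcal L_J(W_J)\ge-2$. Thus

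$$2\le z\le22\rho . \tag{12}$$

Let $U=T^{J-i}U_i$ for an index $i$ attaining the maximum in the definition of $\rho$, or let $U=0$ if the maximum is $0$. Then

$$0\preceq U\preceq T^JQ\preceq W_J,\qquad\mathcal L_J(U)=\rho-1 . \tag{13}$$

**Step 4. The remainder.** Put $H_J=W_J-T^JQ+U$. By (13), $0\preceq H_J\preceq W_J$.

For $J\le j<2J$, apply Step 2 to $(F_j,E_j)$ and $G=H_j$. This time set

$$F_{j+1}=\tilde F,\qquad E_{j+1}=\tilde E,\qquad H_{j+1}=\tilde V^T\tilde V .$$

By (7), $0\preceq H_{j+1}\preceq W_{j+1}=TW_j$. Hence $\mathcal L_{j+1}(W_{j+1})=z-4$ and $\mathcal L_{j+1}(\tilde F^T\tilde F)\le z-3$.

Let $\kappa_j=B^{5\cdot2^{j-2J}}$, so that $\kappa_{j+1}=\kappa_j^2$. By (8), the factor $\kappa_j^{1/2}\tilde F-\kappa_j^{-1/2}\tilde V$ has squared $[w]$-norm at most $4\Gamma_{j+1}\le B^{25J}$. Applying (6) to it and using (10), we get

$$2\mathcal L_j(H_j)\le\kappa_j(z-3)+\kappa_j^{-1}\mathcal L_{j+1}(H_{j+1})+3\le\kappa_jz+\kappa_j^{-1}\mathcal L_{j+1}(H_{j+1}).$$

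By (5), $\mathcal L_{2J}(H_{2J})\le B^5\le\kappa_{2J}z$. Downward induction now gives $\mathcal L_j(H_j)\le\kappa_jz$ for all $J\le j\le 2J$.

The choice of $J$ ensures $\kappa_J\le e^{1/24}\le1+1/22$. Using (12) and (13),

$$\mathcal L_0(Q)=\mathcal L_J(U)+\mathcal L_J(W_J)-\mathcal L_J(H_J)\ge(\rho-1)+(z-4)-\kappa_Jz\ge\rho-5-\frac z{22}\ge-5 .\qquad∎$$

The tensor structure enters the lower bound only through the next lemma.

**Lemma 6.** The set $\mathbb W_r$ is $r^2n_3N$-spread. For $1\le s\le N$, the set of $s$-sparse unit vectors in $\mathbb R^N$ is $s^2$-spread.

*Proof.* Let $h=\lceil n_3/2\rceil$. For $0\le\omega<h$, let $c_\omega$ be the unit vector proportional to $(\cos(2\pi\omega l/n_3))_{0\le l<n_3}$. The Fourier supports $\{\pm\omega\}$ of these vectors are disjoint. Take independent, uniformly distributed real matrices $U_\omega$ ($n_1\times r$) and $V_\omega$ ($n_2\times r$) with orthonormal columns. Then

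$$x=(rh)^{-1/2}\sum_{\omega<h}U_\omega V_\omega^T\otimes c_\omega\in\mathbb W_r .$$

Realize $U_\omega$ and $V_\omega$ as the polar factors of independent standard Gaussian matrices $G_\omega$ and $G'_\omega$. For an $n\times r$ Gaussian matrix $G=UR$, the factors $U$ and $R=(G^TG)^{1/2}$ are independent, and $\mathbb ER$ is a multiple of $I$. By Hölder's inequality,

$$\mathbb E\operatorname{Tr}R\ge\frac{(\mathbb E\operatorname{Tr}R^2)^{3/2}}{(\mathbb E\operatorname{Tr}R^4)^{1/2}}=\frac{(nr)^{3/2}}{(nr(n+r+1))^{1/2}}\ge r\sqrt{n/3}.$$

So $\mathbb E[G\mid U]$ is $U$ times a scalar that is at least $\sqrt{n/3}$.

Condition on $x'$, with factors $U'_\omega,V'_\omega$. The variable $\zeta=\sum_\omega\langle U_\omega'^TG_\omega,V_\omega'^TG'_\omega\rangle$ is the inner product of two independent standard Gaussian vectors in $\mathbb R^{r^2h}$. Hence $\mathbb E\zeta^{2j}\le j^j(r^2h+2j)^j$. By Jensen's inequality,

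$$\mathbb E\langle x,x'\rangle^{2j}\le\Big(\frac9{r^2h^2n_1n_2}\Big)^j\mathbb E\zeta^{2j}\le\Big(\frac{18j}N+\frac{72j^2}{r^2n_3N}\Big)^j .$$

For sparse vectors, take $s$ disjoint blocks of $\lfloor N/s\rfloor$ coordinates. In each block, independently place $\pm s^{-1/2}$ with a uniform sign at a uniform position. Then $\zeta=s\langle x,x'\rangle$ is a sum of independent symmetric variables with values in $\{0,\pm1\}$, and its variance is $v\le2s^2/N$. So $\mathbb E\cosh(t\zeta)\le e^{vt^2}$ for $|t|\le1$. Taking $t^2=\min(1,j/v)$ gives

$$\mathbb E\zeta^{2j}\le(2j)!\,t^{-2j}e^j\le\big(4e(j^2+jv)\big)^j .$$

Dividing by $s^{2j}$ finishes the proof. ∎

We can now state the main results.

**Theorem 1 (Lower bound).** Let $m\ge r(n_1+n_2)n_3$, and let $\mathbb K$ be any relaxation of $\mathbb W_r$ of size $d$.

(a) Suppose that
$$1+\frac{\log d}{r^2n_3}\le\frac{cN}{m\log^{11}N}.$$
Then, for every sub-Gaussian ensemble, $\delta_{\mathbb K}\ge1$ with probability at least $1-C\log N/m$.

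(b) Suppose that $\Lambda\ge2$ and
$$1+\frac{\log d}{r^2n_3}\le\frac{cN}{\Lambda^3m\log^8N}.$$
Then, for the Gaussian ensemble, $\lambda^+_{\mathbb K}\ge\Lambda$ and $\lambda^-_{\mathbb K}\le1/\Lambda$ with probability at least $1-2e^{-m/(8\Lambda)}$.

**Theorem 2 (Upper bound).** Let $0<\delta<1$ and $C\delta^{-2}r(n_1+n_2)n_3\log N\le m\le N$. For every sub-Gaussian ensemble, there is a relaxation $\mathbb K$ of $\mathbb W_r$ with

$$\mathbb E\,\delta_{\mathbb K}\le\delta,\qquad\log d\le C\delta^{-2}\,\frac{r^2n_3N}m\,\log^2N .$$

Theorem 1(a), together with Theorem 2 for $\delta=1/4$ and Markov's inequality, gives the first corollary.

**Corollary 1.** The estimate (1) holds. In the same range of $m$, the sum-of-squares relaxation needs degree at least $c\,r^2n_3N/(m\log^{12}N)$ to certify $\delta_r<1$ with probability $1/2$.

**Corollary 2 (Sparse vectors).** Let $s\le m\le cN/\log^{11}N$. Let $\mathbb K$ be a relaxation of the $s$-sparse unit vectors with $1+\log d\le c\,s^2/(m\log^{11}N)$. Then, for every sub-Gaussian ensemble, $\delta_{\mathbb K}\ge1$ with probability at least $1-C\log N/m$.

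**Remark 3.** At the sampling rate of [1], the exponent in (1) is $r\min(n_1,n_2)n_3$ up to logarithms. This is the cost of an exhaustive search over the singular spaces on the shorter side of every Fourier slice. Polynomial size is already impossible when the compression ratio $N/m$ exceeds $\log^{13}N$, even for $r=n_3=1$. Sparse vectors behave differently, since coherence certifies their RIP at large compression ratios when $s$ is well below $\sqrt m$.

**Remark 4.** Part (b) shows that rescaling $M$ does not help, since the relaxation fails on each side separately. Corollary 2 shows that the exponent of [8] holds unconditionally for all relaxations in Definition 2.

By Lemma 6, Theorem 1 and Corollary 2 are special cases of the following proposition. For tensors, $S=r^2n_3N$ satisfies $N\le S\le N^2$ and $\sqrt S\le r(n_1+n_2)n_3$.

**Proposition 1.** Let $\mathbb W$ be $S$-spread, with $1\le S\le N^2$ and $m\ge\sqrt S$. Let $\mathbb K$ be a relaxation of size $d$, and put $\Upsilon=m/N+m(1+\log d)/S$.

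(a) If $\Upsilon\log^{11}N\le c$, the conclusion of Theorem 1(a) holds.

(b) If $\Lambda\ge2$ and $\Lambda^3\Upsilon\log^8N\le c$, the conclusion of Theorem 1(b) holds.

*Proof.* Add the constraints $Z\succeq0$ and $\operatorname{Tr}Z=1$ to $\mathbb K$. This only improves the relaxation, and its size becomes $d_1=d+N$. Regard $\lambda^\pm=\lambda^\pm_{\mathbb K}$ as functions of $a=\sqrt m\,M$. Then $\sqrt{\lambda^+}$ and $\sqrt{\lambda^-}$ are the supremum and the infimum of $|aZ^{1/2}|/\sqrt m$ over $Z\in\mathbb K$. Both are $m^{-1/2}$-Lipschitz, and the first is a seminorm. For Gaussian $a$, (F1) gives

$$\operatorname{Var}\sqrt{\lambda^\pm}\le1/m,\qquad\operatorname{Var}\lambda^\pm\le4\,\mathbb E\lambda^\pm/m . \tag{14}$$

We prove (b) first. Its hypothesis implies $m\le N$, $\log d\le N^2$, and $\Lambda^3\le cS/m\le cm$. Fix one of the two signs.

**Step 1. A bounded factorization.** By Lemma 1,

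$$\pm\big(\lambda^\pm(a)-|ax|^2/m\big)=\operatorname{Tr}\big(Q(a)Y(x)\big),\qquad Q(a),Y(x)\succeq0 . \tag{15}$$

The left side lies in $[0,|a|^2/m]$. Let $\mu$ be the measure in Definition 4. Choose a set $\Omega_0$ with $\mu(\Omega_0)\ge3/4$ on which $Y$ is bounded, and put $\bar Y=\int_{\Omega_0}Y\,d\mu$.

Replace $Q$ by $\bar Y^{1/2}Q\bar Y^{1/2}$ and $Y$ by $(\bar Y^\dagger)^{1/2}Y(\bar Y^\dagger)^{1/2}$. For almost every $x\in\Omega_0$, the range of $Y(x)$ lies in that of $\bar Y$, so (15) is preserved. We now have

$$\operatorname{Tr}Q(a)\le|a|^2/m,\qquad\int_{\Omega_0}\operatorname{Tr}Y\,d\mu\le d_1 .$$

By Markov's inequality, there is a set $\Omega\subseteq\Omega_0$ with $\mu(\Omega)\ge1/2$ on which (15) holds and $\operatorname{Tr}Y\le4d_1$. Let $\mu'$ be $\mu$ conditioned on $\Omega$, so that $\mu'\le2\mu$.

**Step 2. The functional.** For the sign $+$, take $(\beta,\xi)=(16\Lambda,\,1/2)$. For the sign $-$, take $(\beta,\xi)=(-1,\,1/(32\Lambda))$. Let $B=200d_1N^4$, and let $J,\vartheta,q,D$ be as in Lemma 5. Then $J\le C\log N$ and, when $c$ is small,

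$$|\beta|q\le C\Lambda\log^2N,\qquad D\le C\Lambda(1+\log d)\log^4N\le S/m\le m .$$

With $L_x$ from Lemma 4, define

$$P=\int Y(x)L_x\,d\mu'(x),\qquad\bar L=\int L_x\,d\mu'(x).$$

This is pseudo-calibration [10], applied to an arbitrary relaxation. For a polynomial factor $F$ of degree at most $D$,

$$\mathcal L(F^TF)=\int\mathbb E_{\mathbb P_x}\operatorname{Tr}\big(Y(x)F^TF\big)\,d\mu'(x)\ge0 .$$

For $1\le j\le D$, the binomial coefficient in (4) is at most $(2em/j)^j$. By Definition 4,

$$q^{2j}\binom{m/2+j-1}j\beta^{2j}\,\mathbb E_{\mu\otimes\mu}\langle x,x'\rangle^{2j}\le\Big(C\beta^2q^2\Big(\frac mN+\frac{mD}S\Big)\Big)^j\le\big(C\Lambda^3\Upsilon\log^8N\big)^j\le2^{-j}.$$

The kernels (4) are nonnegative, $\mu'\otimes\mu'\le4\,\mu\otimes\mu$, and $\operatorname{Tr}(Y(x)Y(x'))\le16d_1^2$ on $\Omega\times\Omega$. Summing over $j$ and using Lemma 2, we obtain

$$\|\bar L\|_2^2\le8,\qquad\|P\|_q^2\le\|P\|_{[q]}^2\le128d_1^2 .$$

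So Lemma 5 applies to $mQ\,\mathbf 1_{\{|a|^2\le B\}}$. The remaining part of $mQ$ contributes, in absolute value, at most

$$\|P\|_2\,(\mathbb E|a|^8)^{1/2}/B\le12d_1\cdot11(mN)^2/B\le1 .$$

Hence $\mathcal L(T_\vartheta Q)\ge-6/m$.

**Step 3. The value of the relaxation.** Apply $T_\vartheta$ to (15), multiply by $L_x(a)$, and integrate over $a$ and $x\sim\mu'$. We have

$$T_\vartheta(|ax|^2/m)=1+\vartheta(|ax|^2/m-1),\qquad\mathbb E_{\mathbb P_x}|ax|^2/m=1+\beta .$$

Therefore

$$\pm\big(\mathbb E[\bar L\,T_\vartheta\lambda^\pm]-1-\vartheta\beta\big)=\mathcal L(T_\vartheta Q)\ge-6/m .$$

Since $\mathbb E\bar L=1$, Cauchy–Schwarz and (14) show that $\mathbb E[\bar L\,T_\vartheta\lambda^\pm]$ differs from $\mathbb E\lambda^\pm$ by at most $6(\mathbb E\lambda^\pm/m)^{1/2}$.

For the sign $+$, bound this difference by $\mathbb E\lambda^++9/m$. Then $2\,\mathbb E\lambda^+\ge1+8\Lambda-15/m$, so $\mathbb E\lambda^+\ge4\Lambda$. By (14),

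$$\mathbb E\sqrt{\lambda^+}\ge\tfrac32\sqrt\Lambda . \tag{16}$$

For the sign $-$, bound it by $\frac12\mathbb E\lambda^-+18/m$. Then $\mathbb E\lambda^-\le2\xi+48/m\le1/(4\Lambda)$, so $\mathbb E\sqrt{\lambda^-}\le1/(2\sqrt\Lambda)$. The concentration bound in (F1) now proves (b).

**Step 4. Sub-Gaussian ensembles.** Take $\Lambda=C_0\log N$ with $C_0$ large. The hypothesis of (a) then implies that of (b). By (16) and (F2), the seminorm $f=\sqrt{\lambda^+}$ satisfies $\mathbb Ef(A)\ge3$.

Let $A'$ be an independent copy of $A$. By convexity, replacing $A_{ij}$ with $A'_{ij}$ decreases $f$ by at most $|v_{ij}|\,|A_{ij}-A'_{ij}|$, where $v$ is a subgradient at $A$ and $|v|^2\le1/m$. The Efron–Stein inequality [23] gives

$$\operatorname{Var}f(A)\le\frac1m\,\mathbb E\max_{i,j}|A_{ij}-A_{ij}'|^2\le\frac{C\log N}m .$$

By Chebyshev's inequality, $\lambda^+\ge2$ with probability at least $1-C\log N/m$. ∎

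## 5 A matching relaxation

*Proof of Theorem 2.* By symmetry, assume $n_1\le n_2$. For a large constant $C_1$, put

$$k=\lceil C_1\delta^{-2}r^2n_3N\log N/m\rceil .$$

The assumptions on $m$ give $k\le rn_1n_3$, and

$$rn_3\sqrt{\frac{n_1n_2\log N}{km}}\le\frac\delta{\sqrt{C_1}} . \tag{17}$$

We construct a map $\mathcal S$ as in Remark 1 with $\log(p+p')\le Ck\log N$, and take $\mathbb K=\mathbb K_{\mathcal S}$. Then $\delta_{\mathbb K}=\|M^TM-I\|_{\mathbb K}$, where the seminorm $\|\Delta\|_{\mathbb K}=\sup_{Z\in\mathbb K}|\langle\Delta,Z\rangle|$ is at most both $\|\Delta\|$ and $\|\mathcal S(\Delta)\|$.

**Case 1: $k\le n_1$.** Let $\mathbb H_k=\operatorname{Sym}^k(\mathbb C^{n_1})\otimes\operatorname{Sym}^k(\mathbb C^{n_2})\otimes\mathbb C^{n_3}$. Let $\partial_i$ contract one factor of a symmetric tensor with $e_i$. For $a\in\mathbb R^N$, define $O(a):\mathbb H_k\to\mathbb H_{k-1}$ by

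$$O(a)=\sum_{i,j,\omega}a^T(e_i\otimes e_j\otimes f_\omega)\ \partial_i\otimes\partial_j\otimes f_\omega f_\omega^*,$$

and put

$$\mathcal S(\Delta)=rn_3\sum_{s,t}\Delta_{st}\,O(e_s)^*\otimes O(e_t).$$

For $y=u\otimes v\otimes f_\omega$ with unit $u$ and $v$, write $y^{(k)}=u^{\otimes k}\otimes v^{\otimes k}\otimes f_\omega$. Then $O(a)y^{(k)}=(a^Ty)\,y^{(k-1)}$. For two such vectors $y$ and $z$, it follows that

$$\big(z^{(k)}\otimes y^{(k-1)}\big)^*\,\mathcal S(\Delta)\,\big(z^{(k-1)}\otimes y^{(k)}\big)=rn_3\,z^*\Delta y .$$

By (2) and $(\sum_i\sigma_i)^2\le rn_3$, we obtain $|x^T\Delta x|\le\|\mathcal S(\Delta)\|$ on $\mathbb W_r$.

The diagonal of $M^TM-I$ has expected operator norm at most $C\sqrt{\log N/m}\le\delta/2$. Let $\Delta_0$ be the off-diagonal part. Decoupling [25, Sec. 6.1], followed by two applications of (F2), gives

$$\mathbb E\|\Delta_0\|_{\mathbb K}\le\frac{Crn_3}m\,\mathbb E\Big\|\sum_{i=1}^mO_i^*\otimes O_i'\Big\|,$$

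where the $O_i$ and $O_i'$ are independent copies of $O(g)$ for a standard Gaussian $g$.

On $\operatorname{Sym}^k(\mathbb C^n)$ we have $\sum_i\partial_i^*\partial_i=I$. Schur's lemma and a comparison of traces give $\sum_i\partial_i\partial_i^*=\frac{n+k-1}kI$. Hence

$$\mathbb EO_i^*O_i=I,\qquad\mathbb EO_iO_i^*=\sigma^2I,\qquad1\le\sigma^2\le4n_1n_2/k^2 .$$

Put $\Xi=\max\big(\|\sum O_i^*O_i\|,\ \sigma^{-2}\|\sum O_iO_i^*\|\big)$ and $K=k\log N$. Conditionally on the $O_i$, each of the sums

$$\sum_iO_i^*O_i',\qquad\sum_iO_iO_i'^*,\qquad\sum_iO_i^*\otimes O_i'$$

is Gaussian, and both variance terms in (F3) are at most $\sigma^2\Xi$. Each sum therefore has expected norm at most $C(K\sigma^2\,\mathbb E\Xi)^{1/2}$.

By Jensen's inequality and the rotation $(g,g')\mapsto(g+g',g-g')/\sqrt2$,

$$\mathbb E\Big\|\sum_i(O_i^*O_i-I)\Big\|\le2\,\mathbb E\Big\|\sum_iO_i^*O_i'\Big\|,$$

and likewise for $\sum_iO_iO_i^*$. Thus $\mathbb E\Xi\le m+C(K\sigma^2\,\mathbb E\Xi)^{1/2}$. By (17), $K\sigma^2\le m$, so $\mathbb E\Xi\le Cm$. Consequently

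$$\mathbb E\|\Delta_0\|_{\mathbb K}\le Crn_3\sqrt{K\sigma^2/m}\le C\delta/\sqrt{C_1}\le\delta/2 .$$

**Case 2: $k>n_1$.** Put $s=\lceil k/n_1\rceil\le rn_3$, $\ell=\lceil rn_3/s\rceil$ and $\eta=N^{-2}$. Fix an $\eta$-net of the unit sphere of $\mathbb C^{n_1}$ with at most $(3/\eta)^{2n_1}$ points. Consider the orthogonal projections $\Pi$ onto all subspaces

$$\sum_{i=1}^{2s}u_i\otimes\mathbb C^{n_2}\otimes f_{\omega_i}$$

with every $u_i$ in the net. Their number is at most $\exp(Csn_1\log N)\le\exp(Ck\log N)$. Let

$$\mathcal S(\Delta)=4\eta\Delta\ \oplus\ \bigoplus_\Pi2\ell\,\Pi\Delta\Pi .$$

Given $x\in\mathbb W_r$, replace every $u_i$ in (2) by a nearest net point. The resulting unit vector is within $\eta$ of $x$. It is a sum of $\ell$ orthogonal pieces with at most $s$ terms each, and any two pieces lie in one of the subspaces. Hence

$$|x^T\Delta x|\le2\eta\|\Delta\|+\ell\max_\Pi\|\Pi\Delta\Pi\|\le\|\mathcal S(\Delta)\| .$$

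Now take $\Delta=M^TM-I$. The real and imaginary parts of the vectors in one subspace span a real space of dimension at most $4sn_2$. By [25, Thm. 4.6.1], with probability at least $1-2e^{-t}$,

$$\|\Pi\Delta\Pi\|\le C\max(\epsilon,\epsilon^2),\qquad\epsilon^2=(sn_2+t)/m .$$

A union bound gives $\mathbb E\max_\Pi\|\Pi\Delta\Pi\|\le C\sqrt{sn_2\log N/m}$. Also $\mathbb E\|\Delta\|\le N+1$. Using $\ell\le2rn_3/s$, $s\ge k/n_1$ and (17),

$$\mathbb E\,\delta_{\mathbb K}\le\frac8N+Crn_3\sqrt{\frac{n_2\log N}{sm}}\le\frac8N+\frac{C\delta}{\sqrt{C_1}}\le\delta .$$

The last step uses $\delta^2\ge C/N$, which follows from the assumptions on $m$. ∎

## 6 Conclusion and future work

Sub-Gaussian ensembles satisfy the t-RIP at the optimal sampling rate, but semidefinite certificates of this fact have size $\exp(\tilde\Theta(r^2n_3N/m))$. The lower bound comes from Lemma 5, which does not refer to tensors and also gives the corresponding bound for sparse vectors.

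Three questions remain open. First, the powers of $\log N$ in (1) are not optimized, and our proof does not reach bounded compression ratios $N/m$. Second, Theorem 1 concerns relaxations in which the measurements enter through the objective. It does not cover programs whose constraints depend on the draw, and it is not a lower bound for all algorithms. Third, we prove the failure of the lower isometry estimate only for Gaussian measurements, and it would be natural to extend this to all sub-Gaussian ensembles.
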